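\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\BQED}{\hfill \hbox{\rule{8pt}{8pt}}\vskip.5\baselineskip}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\malg}{\mbox{{\sc alg}}}
\newcommand{\mopt}{\mbox{{\sc opt}}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\scl}{sc}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\rank}{rank}

\title{{\bf {\Large Upper Bounds on the Effect of Capacities on the Optimal
Deterministic Competitive Ratio for Online Facility Assignment}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent {\sf Abstract:}
In online facility assignment, a set $S$ of $k$ servers with capacities
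$c:S\to\mathbb{N}$ lies in a metric space, and each arriving request must be
assigned irrevocably to a server with remaining capacity.
Let $\R(S,c)$ be the best competitive ratio of a deterministic algorithm on
this layout, and let $\R(S,1)$ be its value for unit capacities.
It is easy to see that $\R(S,c)\ge\R(S,1)$.

We prove two converses, for every metric space, layout and choice of capacities:
$\R(S,c)=O(\R(S,1)^6)$ and $\R(S,c)=O(\R(S,1)+\log^6k)$.
Both come from one deterministic algorithm. Its ratio is $O(\mu+\log^6k)$,
where $\mu$ is the largest ratio of minimum spanning tree length to diameter
over subsets of $S$. Since $\mu$ is a lower bound, the algorithm is optimal up
to an absolute constant on every layout with $\mu\ge\log^6k$.
The previous bound in terms of $\mu$ was $O(\mu\log^2n)$, where $n$ is the total
capacity. On a line, the algorithm is $O(\log k)$-competitive for all capacities.
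\medskip\\
{\sf Key Words:} Online algorithm, Competitive analysis,
Online facility assignment, Online transportation problem,
Online metric matching.

\section{Introduction}

\subsection{Background}

The \textit{online facility assignment} (OFA) problem, also called
\textit{online transportation} \cite{KP00}, asks for an online assignment of
requests to $k$ capacitated servers that minimizes the total distance.
The case of unit capacities is \textit{online metric matching}.
A recurring question is how much harder capacities make the problem.

The question has been studied for particular algorithms.
The permutation algorithm is $(2k-1)$-competitive for unit capacities, which is
optimal over all layouts \cite{KP93,KMV94}, but with capacities its ratio is
not bounded in terms of $k$ (see \cite{AMPU}).
For evenly spaced servers on a line, Harada \cite{Har24} proved a lower bound
of $k+1$ for this algorithm. He observed that larger capacities never lower the
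ratio, and left open whether they raise it.
Harada, Itoh and Miyazaki \cite{HIM} showed that the ratio of an algorithm with
fixed preference lists does not depend on the capacity. Such algorithms,
however, have ratio at least $2k-1$ on an evenly spaced line \cite{HIM}, where
$O(\log k)$ is possible for unit capacities \cite{Rag18}.

The question has also been studied for worst-case layouts.
Harada and Itoh \cite{HI25} obtained ratio $8k-5$ for arbitrary capacities, and
Arndt, Moseley, Pruhs and Uetz \cite{AMPU} reached the optimal $2k-1$.
In fixed doubling dimension $D$, Das and Raghvendra \cite{DR26} proved the
bounds $O(k^{1-1/D})$ for $D>1$ and $O(\log^2k)$ for $D=1$.

An algorithm knows the layout in advance, so it is natural to ask about the
optimal deterministic ratio $\R(S,c)$ of each individual layout $S$. The closest
earlier work is that of Nayyar and Raghvendra \cite{NR17}. Let
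\[
\mu=\max\left\{\frac{\mst(Y)}{\diam(Y)} : Y\subseteq S,\ |Y|\ge2\right\},
\]
where $\mst(Y)$ is the length of a minimum spanning tree of $Y$.
(They use tours, which changes $\mu$ by a factor of at most two.)
They proved a lower bound of $\Omega(\mu)$ and an upper bound of
$O(\mu\log^2n)$, where $n$ is the total capacity.
To our knowledge, no bound on $\R(S,c)$ in terms of $\R(S,1)$ alone was known.

\subsection{Our contribution}

We bound the effect of capacities on every layout. Throughout, logarithms have
base two, and all hidden constants are absolute.

\begin{theorem}\label{thm-cap}
For every set $S$ of $k\ge2$ servers in a metric space and all positive integer
capacities $c$, the optimal deterministic competitive ratios satisfy
\[
\R(S,c)=O\big(\R(S,1)^6\big)
\qquad\text{and}\qquad
\R(S,c)=O\big(\R(S,1)+\log^6k\big).
\]
\end{theorem}

The proof needs a second geometric parameter, which measures how long a
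line-like subset $S$ contains. A set of $m$ servers is a \textit{ruler} if, for
some $\rho>0$, it lies within distance $\rho$ of some server, and a $1$-Lipschitz
function $S\to\mathbb{R}$ takes values on it that are pairwise at least
$\rho/(48m)$ apart. Let $\nu$ be the largest size of a ruler, and put
\[
\chi=\min\{\mu,\log k\},\qquad \Lambda=\log(\mu\nu).
\]
We have $1\le\mu<k$ and $2\le\nu\le k$, so $\chi\ge1$ and
$1\le\Lambda\le2\log k$.

\begin{theorem}\label{thm-alg}
For every set $S$ of $k\ge2$ servers in a metric space and all positive integer
capacities, there is a deterministic algorithm for OFA with competitive ratio
\[
O\big(\mu+(\mu^{2/3}+\chi)\,\chi\,\Lambda\big).
\]
This is always $O(\mu+\log^6k)$, and it is $O(\log k)$ on a line.
\end{theorem}

Thus $\R(S,c)=\Theta(\mu)$ whenever $\mu\ge\log^6k$. On a line, the theorem
improves the $O(\log^2k)$ bound of \cite{DR26}. Together with
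Proposition~\ref{prop-lb}, it also shows that a family of layouts has bounded
deterministic ratio if and only if $\mu$ and $\nu$ are bounded on it.

The algorithm maintains prices in the manner of Raghvendra's Robust Matching
algorithm \cite{Rag16}, but it caps each price at a small fraction of the
distance to usable capacity. A request that reaches the cap follows a
\textit{placeholder}, which searches the nearby servers. Placeholders of all
distance scales share their work, so the factor $\mu$ is paid only once.
Charging to optimal edges along alternating paths goes back to
\cite{NR17}, and is developed further in \cite{DR26}. Searches along a minimum
spanning tree appear in \cite{HI25,AMPU}. Our lower bound in terms of $\nu$
adapts the construction of Peserico and Scquizzato \cite{PS21}.

\section{Preliminary}

\subsection{Online Facility Assignment}

Let $S$ be a set of $k\ge2$ distinct points in a metric space $(X,d)$, with
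capacities $c(x)\ge1$ for $x\in S$. The algorithm knows $S$ and $c$. It receives
a sequence $\sigma$ of at most $\sum_xc(x)$ requests in $X$, and assigns each on
arrival to a server with remaining capacity, paying the distance.
It is \textit{$\alpha$-competitive} if $\malg(\sigma)\le\alpha\,\mopt(\sigma)$
for all $\sigma$, where $\mopt(\sigma)$ is the offline optimum.
The infimum of such $\alpha$ over deterministic algorithms is $\R(S,c)$.
We write $B(x,\rho)=\{y\in S:d(x,y)\le\rho\}$ for $x\in S$.

We use three standard reductions for the upper bound.
First, we assume that requests arrive at servers \cite{MNP06}. Moving each
request to its nearest server costs at most $\mopt$ and at most doubles $\mopt$.
Second, in the analysis we assume that there are exactly $\sum_xc(x)$ requests
\cite{HIM}, since we can append requests at the capacity unused by the optimum.

Third, we allow the algorithm to move earlier requests, paying for all distance
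traveled, provided that capacities are respected before each new arrival
\cite{AMPU}. To simulate this irrevocably, let $\Phi$ be the minimum cost of a
matching between the unused capacity units of the simulator and those of the
moving algorithm. Suppose that the latter pays $m$ for a request $r$ and is left
with unused units $F$. Then the simulator's unused units can be matched to $F$
and $r$ at cost at most $\Phi+m$. Assigning $r$ to its partner costs at most $m$
minus the increase in $\Phi$.

\subsection{Strands and Clusters}

Fix a minimum spanning tree $\mathcal{T}$ of $S$. The cycle property gives the
following facts.
\begin{itemize}
\item[(T1)] Every edge on the path in $\mathcal{T}$ between $x$ and $y$ has
length at most $d(x,y)$.
\item[(T2)] The edges of $\mathcal{T}$ with both ends in $B(x,\rho)$ belong to a
minimum spanning tree of that ball. Hence their total length is at most
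$2\mu\rho$.
\end{itemize}
Put $\kappa=8\log k$. Choose integers $j_0$ and $J$ such that $2^{j_0+10}$ is at
most the smallest distance in $S$ and $2^J>2^{12}\diam(S)$.

We cover $S$ by sequences of servers called \textit{strands}. An arbitrary single
server forms the strand of level $J$. For $j=J-1,\ldots,j_0$, repeat the
following while some server $y_0$ is farther than $2^j$ from all servers on
existing strands.

Let $q$ be a server nearest to $y_0$ on a strand of level greater than $j$, so
that $2^j<d(y_0,q)\le2^{j+1}$. On the path in $\mathcal{T}$ from $y_0$ to $q$,
let the \textit{stem} $y_0,\ldots,y_m$ be the longest initial part inside
$B(y_0,2^{j-2})$, and let $y_my_{m+1}$ be the \textit{exit edge}.
In a subsequence of the stem, call a consecutive pair a \textit{link} if it has
the form $y_ay_{a+1}$, and a \textit{jump} otherwise. The new strand $P$, of
level $j$, is a subsequence from $y_0$ to $y_m$ that minimizes the length of its
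links plus $\kappa$ times the length of its jumps.
Put $q(P)=q$, and write $|P|$ for the total length of its links and jumps.
We record two properties.
\begin{itemize}
\item[(S1)] The servers on a strand of level $j$ are farther than
$3\cdot2^{j-2}$ from those on all earlier strands.
\item[(S2)] Between two servers $u,u'$ of a strand, the links have total length
at most $\kappa\,d(u,u')$, and the jumps at most $d(u,u')$.
\end{itemize}
Property (S2) holds because that part could be replaced by a single jump.
By (S1) and the choice of $j_0$, every server lies on exactly one strand.

Embed $S$ isometrically in a normed space, and draw each strand as a polygonal
curve parametrized by arc length. For $j_0\le i\le j$, the \textit{level-$i$
segments} of a strand of level $j$ are its parts with parameter in
$[a2^i,(a+1)2^i)$, for $a=0,1,\ldots$.
For a server $y$ on a strand $P$, let $y^{(i)}=y$ if $P$ has level at least $i$,
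and $y^{(i)}=q(P)^{(i)}$ otherwise. A geometric sum gives
$d(y,y^{(i)})\le\frac94\,2^i$.

A \textit{cluster} of level $i$ is a nonempty set consisting of all $y$ for which
$y^{(i)}$ lies in a given level-$i$ segment. Such a cluster $v$ has
\textit{scale} $\scl(v)=2^i$ and diameter at most $6\scl(v)$.
We regard clusters of different levels as different. The clusters then form a
rooted tree, with root $S$ at level $J$ and singleton leaves at level $j_0$.

A cluster of level $i$ is \textit{primary} if its strand has level $i$. It is
\textit{young} if its strand has level at most $i+4$, and \textit{old} otherwise.
A cluster has at most two non-primary children, which correspond to the halves
of its segment. We order its children as follows: the first half, then the
primary children, then the second half.

\subsection{Placeholders}\label{subsec-place}

The algorithm maintains integers $h(x)\ge0$, initially $c(x)$, which only
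decrease. For a cluster $v$, put $h(v)=\sum_{x\in v}h(x)$.
A \textit{placeholder} has an \textit{anchor} $x\in S$, a \textit{class} $j$ and
a \textit{layer}. Let $K=\lceil\mu^{1/3}\rceil$. A new placeholder receives the
least layer $\lambda\ge1$ such that fewer than $K$ earlier placeholders of class
$j$ and layer $\lambda$ have anchors in $B(x,16\cdot2^j)$.

Each cluster $v$ holds at most $h(v)$ \textit{occupants}, each of which is a
\textit{resident} or a \textit{guest}. Residents are placeholders whose class is
the level of $v$. Every occupant of a non-leaf cluster has a
\textit{representative}, which is a guest in one of the children, and every guest
represents exactly one occupant. Following representatives down to a leaf gives
the \textit{position} of an occupant. Thus at most $h(x)$ placeholders have
position $x$.

A cluster $v$ is \textit{alive} if it has fewer than $h(v)$ occupants, and
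\textit{dead} otherwise. It is \textit{open} if it has fewer than $h(v)$ guests,
and \textit{closed} otherwise. By counting, every child of a dead cluster is
closed and has no residents. Consequently, the parent of an alive cluster is
alive, and
\begin{equation}\label{eq-dead}
\begin{gathered}
\text{each server $x$ in a dead cluster of level $i$ is the position of}\\
\text{exactly $h(x)$ placeholders of class at least $i$.}
\end{gathered}
\end{equation}
The occupants obey the following rules. At a leaf, instructions about
representatives are void.
\begin{itemize}
\item[(R1)] \textit{Choosing.} A new or expelled placeholder with anchor $x$ and
class $j$ enters an alive level-$j$ cluster that meets $B(x,2^j)$. If possible,
it chooses one with no resident of its own layer. If no alive level-$j$ cluster
meets this ball, it is discarded.
\item[(R2)] \textit{Entering.} An occupant that enters an alive cluster is placed
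by (R3). A guest may also enter a cluster that is dead but open. Such a cluster
has a resident. One resident is expelled, and the guest takes over its
representative.
\item[(R3)] \textit{Placing.} To place an occupant of $v$, a new guest
representing it enters an open child with the fewest guests. Ties go to the
earliest child. An open child exists because fewer than $h(v)$ other occupants
are represented.
\item[(R4)] \textit{Decreasing $h(x)$ by one.} Nothing else happens if the leaf
$\{x\}$ was alive. Otherwise, let $v$ be the highest cluster containing $x$ that
was dead. Take an occupant $o$ of $v$ with position $x$, and delete its chain of
representatives. If $o$ is a resident, expel it. If $o$ is a guest and $v$ has a
resident, expel one resident and let $o$ take over its representative.
Otherwise, delete $o$ and place again the occupant that $o$ represented.
\end{itemize}
An entering placeholder can cause only an expulsion of a smaller class, so these
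rules terminate. They preserve the bound on the number of occupants. Moreover,
dead clusters stay dead, closed clusters stay closed, an alive cluster has never
lost an occupant, and an open cluster has never lost a guest.

The \textit{depth} $\dep(x)$ of a server is the least $j$ such that an alive
level-$j$ cluster meets $B(x,2^j)$, or $J+1$ if there is no such $j$.
Depths never decrease. Since parents of alive clusters are alive, such a cluster
exists at every level from $\dep(x)$ to $J$, and
\begin{equation}\label{eq-lip}
\dep(x)\ge j+2\ \text{ and }\ d(x,y)\le2^j
\quad\Longrightarrow\quad \dep(y)\ge j+1 .
\end{equation}
In particular,
\begin{equation}\label{eq-lip2}
2^{\dep(y)}\le\max\{2^{\dep(x)+1},\,4d(x,y)\}\qquad\text{for all }x,y\in S.
\end{equation}
If $h(x)=0$, then $\dep(x)\ge j_0+8$, because an alive cluster contains a server
with positive $h$.

\subsection{The Algorithm}

Each request has a \textit{location}, initially its arrival point. After arrival,
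it is \textit{active}, \textit{waiting} or \textit{settled}, and $c(x)-h(x)$ is
the number of requests settled at $x$. The algorithm maintains a multiset $f$ of
arcs on $S$, initially empty, and prices $p:S\to\mathbb{R}_{\ge0}$, initially
zero, such that
\begin{itemize}
\item[(P1)] $|p(x)-p(y)|\le2d(x,y)$ for all $x,y$;
\item[(P2)] $p(x)-p(y)\ge d(x,y)$ for all $(x,y)\in f$;
\item[(P3)] $p(x)=0$ whenever $h(x)>0$;
\item[(P4)] $p(x)\le2^{\dep(x)-7}$ for all $x$.
\end{itemize}
There is a \textit{forward} tight arc from $u$ to $u'\ne u$ if
$p(u)-p(u')=2d(u,u')$. There is a \textit{backward} tight arc from $u$ to $u'$ if
$(u',u)\in f$ and $p(u')-p(u)=d(u,u')$.

An arriving request is active. While there is an active request, the algorithm
performs the following \textit{step} for one of them, whose location is $x$.
\begin{enumerate}
\item Let $Z$ be the set reachable from $x$ by tight arcs. Raise all prices in
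$Z$ at the same rate, updating $Z$, until some $y\in Z$ has $h(y)>0$ or
$p(y)=2^{\dep(y)-7}$. If $h(x)>0$, take $y=x$.
\item Change the location of the request to $y$, along a simple tight path. Add
the forward arcs of this path to $f$, and delete the arcs of $f$ that it traverses
backward.
\item If $h(y)>0$, the request settles, and $h(y)$ is decreased by (R4).
Otherwise, the request waits, and a placeholder with anchor $y$ and class
$\dep(y)+4$ is created for it.
\item Every waiting request whose location now has depth greater than the class
of its placeholder becomes active. That placeholder no longer belongs to a
request, but it continues to obey (R1)--(R4).
\end{enumerate}
The definition of $Z$ and the stopping rule preserve (P1)--(P4).
At the start of a step, some server has positive $h$, so $p\le2\diam(S)$.
Hence the class of a new placeholder is less than $J$, and (R1) finds a cluster
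for it. A request is reactivated only after a depth increases, so the number of
steps is finite.

Physically, active and settled requests are at their locations, and a waiting
request follows the position of its placeholder. If that placeholder is
discarded, the request becomes active in the same step. Thus all capacities are
respected whenever no request is active.

\section{The Proof of Theorem \ref{thm-alg}}

Fix the request sequence and write $\mopt$ for its optimal cost. Let $W$ be the
sum of $2^j$ over all placeholders ever created, where $j$ is the class. Let $M$
be the total distance traveled by their positions. We first bound $M$ in terms
of the balls searched by the placeholders. We then charge these balls, and the
remaining cost, to the optimum.

\subsection{Counting Clusters}

\begin{lemma}\label{lem-clusters}
For every $x\in S$, $\rho>0$ and level $i$, the following hold.
\begin{itemize}
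\item[\rm(i)] The young clusters of scale at most $\rho$ that meet $B(x,\rho)$
have total scale $O(\mu\rho)$.
\item[\rm(ii)] If $2^i\le\rho$, the level-$i$ clusters that meet $B(x,\rho)$ have
total scale $O(\mu\rho)$.
\item[\rm(iii)] Only $O(\chi)$ old level-$i$ clusters meet $B(x,2^i)$.
\end{itemize}
\end{lemma}

\pf
Write $j(P)$ for the level of a strand $P$. We first show that
\begin{equation}\label{eq-strands}
\sum_P\big(|P|+2^{j(P)}\big)=O(\mu\rho),
\end{equation}
where $P$ ranges over the strands with $2^{j(P)}\le\rho$ that have a server in
$B(x,\rho)$. The strand of level $J$ contributes at most $\rho$, so we omit it.
The stems and exit edges of the others lie in $B(x,4\rho)$, by (T1). Let
$L\le8\mu\rho$ be the length of the edges of $\mathcal{T}$ in this ball, and let
$A=\sum_P2^{j(P)}$.

Strands are disjoint, so their links have total length at most $L$, and their
exit edges at most $2L$. The jumps of a strand have length at most $1/\kappa$
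times that of its stem. In a stem of level $j$, the edges of length at most
$2^j/k$ contribute at most $2^j$. Stems of the same level are disjoint, and an
edge has length in $(2^j/k,2^j]$ for at most $\log k+1\le\kappa$ values of $j$.
Thus all jumps together have length at most $A/8+L$. Finally, a strand and its
exit edge have length greater than $2^{j(P)}/4$. Therefore $A/4\le4L+A/8$, which
gives (\ref{eq-strands}).

If a cluster of scale at most $\rho$ meets $B(x,\rho)$, its segment contains a
server of $B(x,4\rho)$. The clusters of one level on a strand $P$ have total scale
at most $|P|+2^{j(P)}$. Hence (\ref{eq-strands}), applied with radius $16\rho$,
proves (i). It also bounds the contribution to (ii) of the strands with
$2^{j(P)}\le16\rho$.

By (S1), at most one other strand has servers in $B(x,4\rho)$. Let $u$ and $u'$
be the first and last of these servers. All but two of the level-$i$ segments
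containing such a server lie between $u$ and $u'$. By (S2), the jumps between $u$
and $u'$ have total length at most $8\rho$, and the links at most $8\kappa\rho$.
Each of these links has length at most $8\rho$, by (T1). Those that overlap the
segments in question therefore lie in $B(x,13\rho)$, and have total length at most
$26\mu\rho$. So the segments have total scale $O(\chi\rho)$. This completes (ii),
and the case $\rho=2^i$ gives (iii).
\BQED

\subsection{The Movement of Placeholders}

\begin{proposition}\label{prop-move}
Let $B(x_1,\rho_1),B(x_2,\rho_2),\ldots$ be balls such that the anchor of every
placeholder of class $j$ lies in one of them with $\rho_i\ge2^j$.
Put $V=\sum_i\rho_i$. Then $M=O(\mu V+(\mu^{2/3}+\chi)W)$.
\end{proposition}

\pf
Let $E(v)$, $G(v)$ and $a(v)$ be the numbers of occupants, guests and residents
that a cluster $v$ ever has. Put $e(v)=\max\{E(v)-1,0\}$. Let $U$ be the total
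scale of the young clusters with $E(v)\ge1$ and the old clusters with
$a(v)\ge1$. A cluster with an occupant lies in some $B(x_i,8\rho_i)$ and has scale
at most $\rho_i$. By Lemma~\ref{lem-clusters}(i) and (iii),
\begin{equation}\label{eq-U}
U=O(\mu V+\chi W).
\end{equation}

Rank the children of $v$ in reverse order of closing, starting from rank $1$,
with those that never close first. When a child $w$ receives its last guest, all
children of rank at most $\rank(w)$ are open. By (R3), each already has at least
$G(w)-1$ guests. Thus $\rank(w)(G(w)-1)\le e(v)$. It follows that $G(w)\le E(v)$
and
\begin{equation}\label{eq-rank}
e(w)\le \frac{e(v)}{\rank(w)}+a(w).
\end{equation}

\vskip.3\baselineskip
\noindent\textbf{(1) Bounding $M$ in terms of $e$}
\vskip.3\baselineskip

For an occupant $o$ of $v$, consider the polygonal walk from the beginning of the
segment of $v$, through the successive positions of $o$, to the end of that
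segment. Let $\xi(o)\ge0$ be the amount by which its length exceeds $\scl(v)$, or
zero if it does not. At a leaf, $\xi(o)=0$. For any other $v$, we claim that
\begin{equation}\label{eq-xi}
\sum_o\xi(o)\le\sum_{o'}\xi(o')+O(\scl(v))\Big(e(v)+\sum_wE(w)\Big).
\end{equation}
Here $o$ ranges over the occupants of $v$, $o'$ over the guests of its children,
and $w$ over its primary children.

If $E(v)=1$, the only occupant visits children in the prescribed order. Each half
of the segment is crossed at cost at most $\scl(v)/2$, plus $\xi(o')$ if it is
visited by a guest $o'$. A visit to a primary child adds a detour from the common
end of the halves, of length $O(\scl(v))+\xi(o')$. This proves (\ref{eq-xi}) in
this case.

Suppose that $E(v)\ge2$, so that $E(v)\le2e(v)$. An occupant moves either with its
representative or by changing representatives. A change costs $O(\scl(v))$, and it
is due to a new guest in a child or to one of at most $a(v)$ takeovers. The
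children have at most $2E(v)+\sum_wE(w)$ guests in total, and a guest $o'$ travels
at most $\xi(o')+\scl(v)$. This again gives (\ref{eq-xi}).

Sum (\ref{eq-xi}) over all clusters. The terms of guests cancel, leaving a bound
on the sum of $\xi$ over residents. Each stay of a placeholder in $v$, including
the move into $v$, costs $\xi(o)+O(\scl(v))$. Primary clusters are young, and
$a(v)\le E(v)\le e(v)+1$. Hence
\begin{equation}\label{eq-M}
M=O\Big(U+\sum_v\scl(v)\,e(v)\Big).
\end{equation}

\vskip.3\baselineskip
\noindent\textbf{(2) Entries made by one layer}
\vskip.3\baselineskip

For a function $g$ on clusters, put $\|g\|^2=\sum_v\scl(v)g(v)^2$.
Let $F$ be a set of placeholders of one layer. Let $a_F(v)$ count their entries
into $v$, let $U_F$ be the total scale of the clusters they enter, and let $W_F$
be their contribution to $W$.

At most $K$ placeholders of class $j$ and one layer have anchors in a ball of
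radius $8\cdot2^j$. Two placeholders that can enter the same level-$j$ cluster
have anchors within $8\cdot2^j$ of each other. A placeholder never enters a
cluster twice, so $a_F(v)\le K$.

Call an entry \textit{crowded} if the same layer has entered that cluster before.
At the first crowded entry of a placeholder, every cluster available to it has a
resident of its layer, by (R1). There are at most $K$ such clusters, so it makes
at most $K$ crowded entries. Since $a_F(v)^2\le1+2K(a_F(v)-1)$ whenever
$a_F(v)\ge1$, we obtain
\begin{equation}\label{eq-aF}
\|a_F\|^2\le U_F+2K^2W_F .
\end{equation}

\vskip.3\baselineskip
\noindent\textbf{(3) Bounding $e$}
\vskip.3\baselineskip

Define $(Qg)(w)=g(v)/\rank(w)$ if $w$ has parent $v$, and let $Qg$ vanish at the
root. Scales halve from parent to child and $\sum_mm^{-2}=\pi^2/6$. Hence
$\|Qg\|\le\theta\|g\|$, where $\theta=\pi/\sqrt{12}<1$.
By (\ref{eq-rank}), $e\le\sum_{i\ge0}Q^ia=e'+e''$, where $e'$ is the contribution
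of layer $1$ and $e''$ that of the other layers. Because $e$ takes integer values,
\begin{equation}\label{eq-split}
e\le4(e')^2+2e''.
\end{equation}
Indeed, if $e''(v)<e(v)/2$, then $4e'(v)^2\ge e(v)^2\ge e(v)$.
By (\ref{eq-aF}), $\|e'\|^2=O(U+K^2W)$.

For each layer $\lambda\ge2$ and class $j$, choose a maximal set of its anchors
that are pairwise more than $32\cdot2^j$ apart. Divide its placeholders into
groups, one for each chosen anchor, with all anchors of a group within
$32\cdot2^j$ of the chosen one. Each chosen anchor has at least $K$ placeholders
of class $j$ and layer $\lambda-1$ anchored within $16\cdot2^j$, and these sets
are disjoint. So the sum of $2^j$ over all groups is at most $W/K$.

For a group $F$ of class $j$, the function $Q^ia_F$ is supported on clusters of
level $j-i$ in a ball of radius $39\cdot2^j$. These have total scale
$O(\mu2^j)$, by Lemma~\ref{lem-clusters}(ii). In particular, $U_F=O(\mu2^j)$.
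The Cauchy--Schwarz inequality and (\ref{eq-aF}) give
\[
\sum_{i\ge0}\sum_v\scl(v)(Q^ia_F)(v)
\le\sum_{i\ge0}\theta^i\|a_F\|\cdot O\big(\sqrt{\mu2^j}\big)
=O(\mu2^j+K^2W_F).
\]
Summing over groups yields
$\sum_v\scl(v)e''(v)=O((\mu/K+K^2)W)=O(\mu^{2/3}W)$.
The proposition now follows from (\ref{eq-U}), (\ref{eq-M}) and (\ref{eq-split}).
\BQED

Let \textit{time} $t$ denote the end of the $t$-th step. Let $t_j(x)$ be the first
time at which $\dep(x)\ge j$, or the final time if this never happens. Define
$H_j$ as the sum, over the servers $x$ whose depth ever becomes at least $j$, of
the value of $h(x)$ at time $t_j(x)$.

\begin{lemma}\label{lem-H}
$\sum_{j>j_0}2^jH_j=O(M+W)$.
\end{lemma}

\pf
View $h(x)$ as a stock of units. Consider a unit at $x$, and let $i+1$ be the
depth of $x$ just before the unit is removed, or at the end if it is never
removed. The unit contributes at most $2^{i+2}$ to the sum, and contributes
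nothing if $i<j_0$. Assume that $i\ge j_0$. Then all level-$i$ clusters that meet
$B(x,2^i)$ are dead.

Suppose that the unit is removed. Sum $\max\{0,2^i-d(x,y)\}$ over the positions
$y$ of all placeholders of class at least $i$. By (\ref{eq-dead}), this sum drops
by exactly $2^i$ during the removal. So either the placeholders travel at least
$2^i$ in that step, or one of class at least $i$ is discarded. The units that are
never removed can be matched, by (\ref{eq-dead}), to distinct remaining
placeholders, each of class at least the corresponding $i$.
\BQED

\subsection{Charging to the Optimum}

Fix an optimal assignment, and draw an \textit{optimal arc} from the arrival point
of each request to its server. Call a request \textit{pending} if it has not
settled. This includes requests that have not yet arrived.

At time $t$, consider the directed multigraph formed by all optimal arcs and the
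reversed arcs of $f$. At each server $x$, outdegree minus indegree equals the
number of pending requests located at $x$ minus $h(x)$. We can therefore fix
arc-disjoint paths, one from the location of each pending request, such that
$h(y)$ of them end at each $y$. Paths without arcs are allowed.

\begin{lemma}\label{lem-path}
Let $t\le t_{j+4}(x)$, and consider one of the paths at time $t$, from $x$ to $y$.
Put $s=\min\{p(x)+d(x,y),\,3\cdot2^{j-3}\}$. The path contains optimal arcs, with
tails in $B(x,2^{j-1})$ and lengths $d_1,d_2,\ldots$ greater than $s/(48\nu)$,
such that $\sum_i\min\{d_i,2^j\}\ge s/6$.
\end{lemma}

\pf
Assume that $s>0$. If the path stays in $B(x,2^{j-1})$, put
$\varphi=p+d(y,\cdot)$, $s'=s$ and $I=(0,s')$. Then $\varphi(x)\ge s'$, and
$\varphi(y)=0$ by (P3).

Otherwise, cut the path at its first server $u$ outside this ball. Put
$\varphi=p-d(x,\cdot)$, $s'=3\cdot2^{j-3}$ and $I=(-s',0)$. The prices at time $t$
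satisfy (P4) with the depths at the start of step $t$, when $\dep(x)\le j+3$.
By (\ref{eq-lip2}),
\[
p(u)\le\max\{2^{j-3},d(x,u)/32\}\le d(x,u)/4 .
\]
Hence $\varphi(x)\ge0$ and $\varphi(u)\le-s'$.

In both cases, $\varphi$ is $3$-Lipschitz by (P1), and it does not decrease along
reversed arcs of $f$ by (P2). So $I$ is covered by the intervals between the
values of $\varphi$ at the two ends of optimal arcs of the path. Put
$\delta=s'/(48\nu)$. Call such an arc \textit{short} if its interval meets $I$ and
its length is at most $\delta$. The tails of short arcs lie in a ball of radius
$2s'$, centered at $y$ in the first case and at $x$ in the second.

Suppose that short arcs cover at least half of $I$. Take a maximal set of their
tails whose $\varphi$-values are pairwise at least $3\delta$ apart, and let $m$ be
its size. The interval of every short arc lies within $6\delta$ of a chosen value,
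so $12\delta m\ge s'/2$. Thus $\delta\ge2s'/(48m)$, and the function $\varphi/3$
shows that the chosen set is a ruler. But $m\ge s'/(24\delta)=2\nu$, a
contradiction.

The arcs longer than $\delta$ therefore cover at least half of $I$. An arc of
length $d_i$ covers at most $\min\{3d_i,s'\}$, and $s\le s'\le2^j$. The lemma
follows.
\BQED

Paths taken at different times may share optimal arcs. The next lemma lets us
choose the times so that few of them are used near any one server. Call
$[t_j(x),t_{j+4}(x)]$ the \textit{$j$-window} of $x$.

\begin{lemma}\label{lem-times}
There is a number $\beta$, with $3\le\beta=O(\chi)$, such that for every $j$ there
are functions $\psi_t:S\to[0,1]$, indexed by times, with $\sum_t\psi_t=1$ and the
following properties.
\begin{itemize}
\item[\rm(i)] If $\psi_t(x)>0$, then $t$ lies in the $j$-window of $x$.
\item[\rm(ii)] For each $z\in S$, at most $\beta$ of the functions are nonzero
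somewhere on $B(z,2^{j-1})$.
\item[\rm(iii)] If $d(x,y)\le2^{j-1}$, then
$|\psi_t(x)-\psi_t(y)|\le\beta\,d(x,y)/2^j$.
\end{itemize}
\end{lemma}

\pf
List the distinct times among $t_{j+1}(x),t_{j+2}(x),t_{j+3}(x)$, for $x\in S$, in
increasing order, and number them from $1$. There are at most $3k$ of them. Let
$N$ be a maximal set of servers that are pairwise more than $2^{j-2}$ apart.
Color $y\in N$ by the listed time in $I_y=[t_{j+1}(y),t_{j+3}(y)]$ whose number is
divisible by the highest power of two. Let $N_t$ be the set of servers with color
$t$, and put
\[
g_t(x)=\max\{0,\,1-d(x,N_t)/2^{j-1}\},\qquad
\psi_t=g_t\Big/\sum_{t'}g_{t'},
\]
where $g_t=0$ if $N_t$ is empty. The denominator is at least $1/2$.
If $d(x,y)\le2^{j-1}$, then (\ref{eq-lip}) shows that $I_y$ lies in the $j$-window
of $x$. This proves (i).

For (ii), we count the colors in $N\cap B(z,2^j)$. By the definition of $\mu$, this
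set has at most $8\mu+1$ elements. By (\ref{eq-lip}), all their intervals $I_y$
contain $t_{j+2}(z)$. Between two distinct odd multiples of $2^a$ there is a
multiple of $2^{a+1}$. Hence intersecting intervals with different colors have
different highest powers of two, and there are at most $\log(3k)+1$ colors.
So the number of colors is $O(\chi)$.

Finally, each $g_t$ is $2^{1-j}$-Lipschitz, and only $O(\chi)$ of these functions
are nonzero at $x$ or $y$ in (iii). This proves (iii).
\BQED

\begin{proposition}\label{prop-count}
The following bounds hold.
\begin{itemize}
\item[\rm(i)] $W=O(\chi\Lambda)\,\mopt$.
\item[\rm(ii)] The balls in Proposition~\ref{prop-move} can be chosen with
$V=O(\mopt)$.
\item[\rm(iii)] Let $D$ be the sum of $2^{\dep(x)}$ over all steps that start at a
location $x$ with $h(x)=0$, with the depth taken at the start of the step. Then
$D=O(M+W+\chi^2\Lambda\,\mopt)$.
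\end{itemize}
\end{proposition}

\pf
Put $\eta=\min\{2^{-8},1/(2\beta^2)\}$. Let $\Omega_j$ be the sum of
$\min\{d',2^j\}$ over the optimal arcs of length $d'\ge\eta2^j/(48\nu)$.
An arc of length $d'$ contributes at most $2d'$ in total for the $j$ with
$2^j\le d'$, and it contributes for $O(\log(\nu/\eta))$ further values of $j$.
Since $1/\eta=O(\mu^2)$,
\begin{equation}\label{eq-omega}
\sum_j\Omega_j=O(\Lambda)\,\mopt .
\end{equation}

A \textit{$j$-item} is a pair $(r,x)$ such that the request $r$ is pending and
located at $x$ throughout the $j$-window of $x$. Fix $j$, and take the functions
of Lemma~\ref{lem-times}. For each $j$-item $(r,x)$ and each $t$ with
$\psi_t(x)>0$, let $s(r,x,t)$ be the value $s$ of Lemma~\ref{lem-path} for the path
of $r$ at time $t$. At one time, these paths are arc-disjoint. By
Lemma~\ref{lem-times}(ii), an optimal arc is supplied by Lemma~\ref{lem-path} for
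at most $\beta$ times. Therefore
\begin{equation}\label{eq-charge}
\sum_{(r,x,t):\ s(r,x,t)\ge\eta2^j}s(r,x,t)\le6\beta\,\Omega_j .
\end{equation}

(i) Consider a placeholder of class $j+3$ and anchor $x$, created for a request
$r$. At its creation, $\dep(x)=j-1$ and $p(x)=2^{j-8}$. The request remains
pending at $x$ at least until time $t_{j+4}(x)$. So $(r,x)$ is a $j$-item, and
different placeholders of this class give different items. Prices never decrease,
so $s(r,x,t)\ge2^{j-8}$ for every $t$ with $\psi_t(x)>0$, and there is at least one
such $t$. By (\ref{eq-charge}), this class contributes $O(\chi\Omega_j)$ to $W$.
Now apply (\ref{eq-omega}).

(ii) For the same placeholder, Lemma~\ref{lem-path} shows that the optimal arcs
with tails in $B(x,2^{j+3})$ have total length at least $2^{j-8}/6$. Select pairwise
disjoint balls among these greedily, in order of decreasing radius. The selected
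radii sum to $O(\mopt)$. After doubling the radii, the selected balls have the
required covering property.

(iii) Consider a step for a request $r$ at $x$, with $h(x)=0$ and $\dep(x)=j+4$.
Then $j>j_0$. We claim that $(r,x)$ is a $j$-item. This is clear in the first step
for $r$. In a later step, $r$ has stayed at $x$ since it began waiting there, when
$x$ had some depth $i$. It was reactivated only when the depth exceeded $i+4$.
Thus $j\ge i+1$, and the claim follows. The same observation shows that different
steps give different $j$-items. Let $n_j$ be the number of these steps.

For such an item and a time $t$ with $\psi_t(x)>0$, let $y$ be the end of its path,
and write $s=s(r,x,t)$. If $s=3\cdot2^{j-3}$, then $\psi_t(x)\le\beta s/2^j$.
Otherwise, $d(x,y)\le s<2^{j-1}$, and Lemma~\ref{lem-times}(iii) gives
\[
\psi_t(x)\le\psi_t(y)+\beta s/2^j .
\]
In the latter case, the depth of $y$ eventually becomes at least $j$, by
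(\ref{eq-lip}).

Sum these inequalities over all items and times. The left-hand sides sum to $n_j$.
If $\psi_t(y)>0$, then $t\ge t_j(y)$, so the number of paths ending at $y$ at time
$t$ is at most the value of $h(y)$ at time $t_j(y)$. Since $\sum_t\psi_t(y)=1$, the
terms $\psi_t(y)$ sum to at most $H_j$. Each item occurs at no more than $\beta$
times, so the terms $\beta s/2^j$ with $s<\eta2^j$ sum to at most
$\beta^2\eta\,n_j\le n_j/2$. The remaining terms are bounded by (\ref{eq-charge}).
Hence
\[
2^jn_j\le2\cdot2^jH_j+12\beta^2\Omega_j .
\]
Summing over $j$, and using Lemma~\ref{lem-H} and (\ref{eq-omega}), proves (iii).
\BQED

\subsection{The Total Cost}

We can now prove Theorem~\ref{thm-alg}. Suppose that the tight path of a step goes
from $x$ to $y$, and that its forward and backward arcs have total lengths $L^+$
and $L^-$. Then $p(x)-p(y)=2L^+-L^-$, and the total length of $f$ changes by
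$L^+-L^-$. The request travels at most
\[
L^++L^-=2(2L^+-L^-)-3(L^+-L^-)\le2p(x)-3(L^+-L^-).
\]
The changes in the length of $f$ have a nonnegative sum. By (P3) and (P4), the
travel along tight paths is therefore $O(D)$.

A placeholder of class $j$ stays within $7\cdot2^j$ of its anchor. So going to
placeholders, following them and returning costs at most $M+14W$.
By Propositions~\ref{prop-move} and~\ref{prop-count}, the total cost is
\[
O(M+W+\chi^2\Lambda\,\mopt)
=O\big(\mu+(\mu^{2/3}+\chi)\chi\Lambda\big)\,\mopt .
\]
We have $\chi,\Lambda=O(\log k)$ and $\mu^{2/3}\log^2k\le\mu+\log^6k$, so the ratio
is $O(\mu+\log^6k)$. On a line, $\mu=\chi=1$ and $\Lambda\le\log k$.
\BQED

\section{The Proof of Theorem \ref{thm-cap}}

It remains to show that both parameters force a large ratio even for unit
capacities. The first bound below is essentially that of \cite{NR17}. The second
runs the construction of \cite{PS21} along a short tour of a ruler.

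\begin{proposition}\label{prop-lb}
$\R(S,c)\ge\R(S,1)\ge\mu$, and $\R(S,1)=\Omega(\sqrt{\log\nu}/\mu)$.
\end{proposition}

\pf
An algorithm with finite ratio pays nothing as long as the optimum is zero.
As in \cite{Har24}, we can therefore remove capacity by first giving requests at
the servers. This proves $\R(S,c)\ge\R(S,1)$. It also lets us restrict the
unit-capacity problem to any subset $Y\subseteq S$.

Choose $Y$ with $\mst(Y)=\mu\diam(Y)$. Give a request at a server of $Y$, and give
each further request at the server just used, until $Y$ is full. The algorithm pays
for a Hamiltonian path of $Y$. The optimum assigns all but one request at no cost,
and so pays at most $\diam(Y)$. Hence $\R(S,1)\ge\mu$.

For the last bound, put $m=\lfloor\log\nu\rfloor$. We may assume that $m\ge3$.
Let $Y$ consist of $2^m$ servers of a largest ruler, whose radius is $\rho$. A
$1$-Lipschitz function takes values on $Y$ that are pairwise at least
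$\delta=\rho/(96\cdot2^m)$ apart. Order $Y$ along a path of length at most
$2\mst(Y)\le4\mu\rho$. In round $i=1,\ldots,m$, divide this path into blocks of
$2^i$ consecutive servers, and give one request at a uniformly random server of each
block, independently.

At the start of round $i\ge3$, there are $2^{m-i+1}$ free servers. At most $2^{i-3}$
servers of $Y$ are at distance less than $2^{i-4}\delta$ from any one of them. So at
least three quarters of $Y$ is at distance at least $2^{i-4}\delta$ from all free
servers. Each server is requested with probability $2^{-i}$. Hence the expected cost
of the round is $\Omega(2^m\delta)=\Omega(\rho)$, and the expected total cost is
$\Omega(m\rho)$.

To bound the optimum, add one request at any server of $Y$, and match requests to
servers in path order. The number of pairs that cross the edge after the first $a$
servers is the absolute difference between $a$ and the number of requests at those
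servers. The $m$ rounds put $a-a/2^m$ requests there in expectation. The variance is
at most $m/4$, because at most one block per round straddles the edge. So the
expected number of crossings is at most $1+\sqrt m/2$, and the expected optimum is
$O(\sqrt m\,\mu\rho)$. The ratio is therefore $\Omega(\sqrt m/\mu)$.
\BQED

We now prove Theorem~\ref{thm-cap}. Write $R=\R(S,1)$. Since $\mu\le R$,
Theorem~\ref{thm-alg} gives $\R(S,c)=O(R+\log^6k)$.
Proposition~\ref{prop-lb} also gives $\Lambda=O(\mu^2R^2)$. Using $\chi\le\mu$ in
Theorem~\ref{thm-alg}, we obtain
\[
\R(S,c)=O(\mu^2\Lambda)=O(\mu^4R^2)=O(R^6).
\]
\BQED

\section{Concluding Remarks and Open Problems}

We have shown that capacities increase the optimal deterministic ratio of a layout
at most polynomially, and by at most a constant factor once that ratio is at least
$\log^6k$. We have not tried to optimize the exponent $6$ in either statement.

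We conjecture that $\R(S,c)=O(\R(S,1))$ for every layout, but our proof does not give
this when the ratio is small. One obstacle is that the upper bound is linear in
$\log\nu$, whereas the lower bound grows as its square root. All our upper bounds
compare deterministic ratios, and we do not know whether the optimal randomized
ratios satisfy the analogue of the polynomial bound in Theorem~\ref{thm-cap}.

\end{document}
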